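# ALMOST SURE SUPEREFFICIENCY IN MODELS WITH INCIDENTAL NUISANCE PARAMETERS

Claude

*Autonomous unpublished manuscript*

Let the nuisance parameters be a realization of an i.i.d. sequence. Consider estimators whose risks, along almost every realization, are asymptotically at most the efficiency bound of the full mixture model. It is known that these risks converge to the bound in probability. We show that they must converge almost surely if and only if the model is adaptive. In every other model some permutation-invariant estimator beats the bound by a fixed amount, infinitely often, along almost every realization. We determine the largest possible gain. In terms of second moments it is exactly one half of the gap between the mixture bound and a second bound, which corresponds to knowing the empirical distribution of the nuisance parameters. A gain can occur in at most $\exp(O(\sqrt{\log J}))$ of the first $J$ dyadic blocks of sample sizes, and the order of the exponent is attained. The bounds hold for arbitrary estimators and need no smoothness in the nuisance parameter.

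**1. Introduction.** This section poses the question, states the answers in rough form and describes their scope.

Let $\Theta\subseteq\mathbb R^p$ be open and let $(\Lambda,\mathscr C)$ be a measurable space. Let $P_{\vartheta,\eta}$, $\vartheta\in\Theta$, $\eta\in\Lambda$, be probability measures on a $\sigma$-finite measure space $(\Omega,\mathscr A,\mu)$, with densities $q_\vartheta(\omega,\eta)$ measurable in $(\omega,\eta)$. The observations are independent, and the $i$th has distribution $P_{\vartheta,\eta_i}$. The unobserved sequence $y=(\eta_i)$ is drawn from $\mathbb P=\Gamma^{\mathbb N}$. "Almost all $y$" refers to this measure.

Fix $\theta\in\Theta$. Let $\mathscr W$ consist of the bounded continuous loss functions whose level sets $\{W\le c\}$ are convex and centrally symmetric. For an estimator sequence $(\kappa_n)$ put $V_n=\sqrt n(\kappa_n-\theta)$ and

$$R_n(s,W,y)=\int W(V_n-s)\,dP^n_{s,y},\qquad P^n_{s,y}=\bigotimes_{i=1}^nP_{\theta+s/\sqrt n,\,\eta_i}.\tag{1.1}$$

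The full mixture model supplies an efficient covariance matrix $A^*$ and the risk bound $\beta(W)=\int W\,d\mathscr N(0,A^*)$.

DEFINITION 1.2. The sequence $(\kappa_n)$ *keeps the bound almost surely* if, for every $s\in\mathbb R^p$ and $W\in\mathscr W$,

$$\limsup_{n\to\infty}R_n(s,W,y)\le\beta(W)\quad\text{for almost all }y.$$

Pfanzagl (1993) constructed an estimator sequence which keeps the bound for almost all realizations and beats it for countably many others. Strasser [(1996a), Theorem 2.13] proved a result which implies that the risks of any sequence satisfying Definition 1.2 converge to $\beta(W)$ in $\mathbb P$-probability. In his Remark 1.9 he observes that the law of the iterated logarithm prevents his further results, on nonrandom arrays, from being applied to a fixed realization.

We ask whether the law of the iterated logarithm is only an obstacle to the proof, or whether an estimator can exploit it. Can superefficiency occur for *almost all* realizations? If so, how large and how frequent can it be?

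EXAMPLE 1.3. Observe independent $X_i'\sim\mathscr N(\theta,1)$ and $X_i''\sim\mathscr N(\theta+\eta_i,1)$, and let $\Gamma=\mathscr N(0,1)$. The mean $\bar X'$ is efficient for the full mixture model, and $A^*=1$. Put $b_n=\sqrt{2\log\log n}$ and

$$\kappa_n=\bar X'+\tfrac12\big(\bar X''-\bar X'-b_n/\sqrt n\big)^+.$$

Throughout the paper, $Z_0$ and $Z_1$ are independent standard normal variables. For every $\theta$, the error $\sqrt n(\kappa_n-\theta)$ is distributed as

$$2^{-1/2}\big(Z_0+\max\{Z_1,-\zeta_n/\sqrt2\}\big),\qquad\zeta_n=b_n-n^{-1/2}\sum_{i\le n}\eta_i.$$

The boundary $b_n$ is sharp even additively: $\liminf\zeta_n=0$ a.s. (Lemma 5.1). Hence, for almost all $y$ and all $\theta$, the normalized mean squared error has upper limit $1$ and lower limit $3/4$.

We show that the example is typical and that $3/4$ cannot be improved. The model is called adaptive if knowledge of $\Gamma$ would not lower the bound of the mixture model. Our first result (Corollary 3.8) is a dichotomy.

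(1.4) In an adaptive model, the risks of a sequence which keeps the bound almost surely converge to it almost surely. In every other model some such sequence beats the bound by a fixed amount infinitely often, for almost all $y$.

The size of the gain involves a second matrix $A^\circ\le A^*$. It is the covariance bound for linear statistics which may be centered using the empirical distribution of $\eta_1,\dots,\eta_n$. For the estimation of $a^T\theta$ put $\sigma^2=a^TA^*a$ and $\tau^2=a^TA^\circ a$. Theorems 2.6 and 3.6 say the following.

(1.5) Among sequences which keep the bound almost surely, the best limit distribution along a subsequence of sample sizes, in the local minimax sense, is that of $\tau Z_0+\sqrt{\sigma^2-\tau^2}\,Z_1^+$. Its second moment is $(\sigma^2+\tau^2)/2$.

Theorems 2.11 and 3.7 give the frequency.

(1.6) Almost surely, the sample sizes at which the risk differs from the bound by more than $\varepsilon$ meet at most $\exp(O(\sqrt{\log J}))$ of the blocks $[2^j,2^{j+1})$, $j\le J$. In every nonadaptive model they can meet $\exp\sqrt{\log J}$ of them.

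REMARK 1.7. The main work lies in the lower bounds. Suppose that an estimator gains on a set of realizations. By resampling about $\sqrt n$ nuisance parameters we move this set along the least favorable direction. One of the two orientations leads toward the center of $\Gamma^n$ and costs only a constant factor in probability. In that orientation the estimator cannot afford a loss. This confines its deviation from the efficient expansion to a half-line (Theorem 3.5).

The sets in question have vanishing probability, so contiguity arguments do not apply to them. However, by the Borel–Cantelli lemma only sets of polynomially small probability matter. We control those by continuing the perturbation into the complex plane.

REMARK 1.8. Earlier bounds for fixed nuisance parameters restrict the estimators. Bickel and Klaassen (1986) and McNeney and Wellner (2000) use regularity, Strasser [(1996a), Section 3] uses permutation invariance with a real nuisance parameter, and Strasser (1996b) uses perturbation symmetry. We impose nothing beyond Definition 1.2. Pfanzagl [(1993), Theorem 3.1] treats almost sure convergence for asymptotically linear estimators. The remainder term of our superefficient estimators vanishes in the mixture model, but not along a typical realization.

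Several ingredients are known. That an order restriction on normal means permits a uniform improvement is due to Lee (1981) for quadratic loss and to Kelly (1989) for all monotone losses. Example 1.3 is their estimator, with the restriction supplied by the iterated logarithm. Domination under all such losses was studied by Hwang (1985), and Lemma 3.4 is a one-sided relative of the admissibility results of Brown and Hwang (1989). The Bayes argument in Theorem 3.6 is of the kind used by Hájek (1972). Lemma 4.2 uses the tensorization argument familiar from maximal correlation [Witsenhausen (1975)], together with a standard application of Markov's inequality for polynomials.

REMARK 1.9. The results have the following limits. The superefficient estimators depend on $\Gamma$, and in the general construction on $\theta$, as the estimators in Strasser's Theorem 2.13 may. Like Hodges' estimator, they are not proposals for practice. The constant one half refers to Definition 1.2, which involves all of $\mathscr W$. We do not determine the best gain if the bound has to be kept for a single loss function only. For $p>1$, the exact risk bound concerns losses which depend on one linear functional. Finally, compared with Strasser's theorem, we need an integrable majorant for Fisher's information and, for the lower bounds, Condition 3.1.

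**2. Superefficiency for almost all realizations.** The two conditions of this section are assumed in the rest of the paper.

CONDITION 2.1. For every $\eta$ the family $(P_{\vartheta,\eta}:\vartheta\in\Theta)$ is continuously $L^2$-differentiable. For $\vartheta$ in a neighborhood of $\theta$, the trace of its Fisher information is bounded by one $\Gamma$-integrable function of $\eta$. The log-likelihood derivative $l(\omega,\eta)\in\mathbb R^p$ at $\theta$ is jointly measurable.

Write $P_\eta=P_{\theta,\eta}$ and $q=q_\theta$. Let $Y$ have distribution $\Gamma$, and let $X$ have distribution $P_\eta$ given $Y=\eta$. Let $L^2$ be the space of square integrable functions of $(X,Y)$, with norm $\|\cdot\|$. For a function $f$ on $\Omega$ put $\bar f(\eta)=\int f\,dP_\eta$. Define

$$\begin{aligned}
\mathscr H&=\{h\in L^2:E(h|Y)=0\},\\
\mathscr H^\circ&=\text{closure of }\{f(X)-\bar f(Y):f\text{ bounded and measurable}\},\\
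\mathscr H^*&=\{h\in\mathscr H:h\text{ is a function of }X\}.
\end{aligned}$$

Then $\mathscr H^*\subseteq\mathscr H^\circ\subseteq\mathscr H$. The orthogonal complement of $\mathscr H^\circ$ in $\mathscr H$ is

$$\mathscr G=\{g\in L^2:E(g|X)=E(g|Y)=0\}.$$

The components of $l$ lie in $\mathscr H$. Let $l^*$ and $l^\circ$ be their projections onto $\mathscr H^*$ and $\mathscr H^\circ$. Among functions of $X$, the space $\mathscr H^*$ is the orthogonal complement of $\{E(b(Y)|X):b\in L^2(\Gamma)\}$. Thus $l^*$ is the efficient score of the full mixture model, and the components of $E(l|X)-l^*$ lie in the closure of the latter set.

CONDITION 2.2. The matrix $E(l^*l^{*T})$ is nonsingular.

Put $A^*=E(l^*l^{*T})^{-1}$ and $A^\circ=E(l^\circ l^{\circ T})^{-1}$. Since the spaces are nested, we have $A^\circ\le A^*$ and

$$E(A^*l^*l^T)=E(A^\circ l^\circ l^T)=\mathrm{Id},\qquad E\big(A^*l^*(A^\circ l^\circ)^T\big)=A^\circ.\tag{2.3}$$

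The model is *adaptive* if $l^*=E(l|X)$. This holds exactly when the components of $l-l^*$ lie in $\mathscr G$. It is therefore equivalent to $l^\circ=l^*$, and to $A^\circ=A^*$.

For $a\ne0$ let $\sigma^2=a^TA^*a$ and $\tau^2=a^TA^\circ a$. The letter $w$ denotes a bounded continuous nondecreasing function of $|x|$, $x\in\mathbb R$, and $w_a(x)=w(a^Tx)$. Define

$$\alpha(w,a)=Ew\big(\tau Z_0+\sqrt{\sigma^2-\tau^2}\,Z_1^+\big).\tag{2.4}$$

If $w$ is not constant, then $Ew(\tau Z_0+x)$ is strictly increasing in $|x|$. In that case $\alpha(w,a)<\beta(w_a)$ whenever $\tau<\sigma$.

EXAMPLE 2.5. In Example 1.3 we have $l^\circ=l$ and $A^\circ=1/2$. In general $A^\circ$ differs from the bound for known nuisance parameters. Take the Neyman–Scott problem, where $X'$ and $X''$ are independent $\mathscr N(\eta,\theta)$, with $\Gamma=\mathscr N(0,1)$. Here $l^*=((X'-X'')^2/2-\theta)/(2\theta^2)$.

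Put $M=(X'+X'')/2$ and $h=M^2-Y^2-\theta/2\in\mathscr H^\circ$. Both $E(h|X)$ and $E(l-l^*|X)$ are nonzero multiples of $M^2-EM^2$. Hence $l^\circ-l^*$ is a multiple of $h$. From $E(lh)=1/2$ and $\|h\|^2=2\theta+\theta^2/2$ we get

$$\frac1{\|l\|^2}=\theta^2<A^\circ=\theta^2\,\frac{\theta+4}{\theta+2}<A^*=2\theta^2.$$

THEOREM 2.6. *Suppose that $\tau<\sigma$. There is a sequence of permutation-invariant estimators which keeps the bound almost surely and has the following property. For almost every $y$ there is a subsequence of sample sizes along which*

$$\mathscr L\big(a^T(V_n-s_n)\,|\,P^n_{s_n,y}\big)\to\mathscr L\big(\tau Z_0+\sqrt{\sigma^2-\tau^2}\,Z_1^+\big)\quad\text{weakly}$$

*for every bounded sequence $(s_n)$.*

We first construct estimators which come close to this. For $h\in\mathscr H$ let

$$\Delta_n(h)=n^{-1/2}\sum_{i=1}^nh(\omega_i,\eta_i),\qquad S_n=A^*\Delta_n(l^*),\qquad S_n^\circ=A^\circ\Delta_n(l^\circ).$$

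Note that $S_n$ depends on the observations only.

Call a bounded measurable function $f$ on $\Omega$ a *control* if $Ef(X)=0$ and if $d_f=f(X)-\bar f(Y)$ satisfies $\|d_f\|=1$ and $E(d_fl)=0$. For a control put $v_f=E(d_fA^*l^*)$ and $b_n=\|\bar f\|\sqrt{2\log\log n}$. Define a permutation-invariant estimator by

$$V_n=S_n+v_f\Big(b_n+n^{-1/2}\sum_{i=1}^nf(\omega_i)\Big)^-,\tag{2.7}$$

where $x^-=\max\{-x,0\}$. Let $\zeta_n(y)=b_n+n^{-1/2}\sum_{i\le n}\bar f(\eta_i)$.

For $vv^T\le A^*$ and $-\infty<\zeta\le\infty$ let

$$M(v,\zeta)=\mathscr N(0,A^*-vv^T)*\mathscr L\big(v\max\{Z_1,-\zeta\}\big).$$

This is weakly continuous in $(v,\zeta)$, and $M(v,\infty)=\mathscr N(0,A^*)$. By the inequality of Anderson (1955), $EW(Z+xv)$ is a nondecreasing function of $|x|$ if $Z$ is centered normal and $W\in\mathscr W$. Since $|\max\{Z_1,-\zeta\}|$ is nondecreasing in $\zeta\ge0$, we obtain

$$\int W\,dM(v,\zeta)\le\int W\,dM(v,\zeta')\le\beta(W),\qquad0\le\zeta\le\zeta'.\tag{2.8}$$

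Let $\|\cdot\|_D$ be the bounded Lipschitz norm of measures.

LEMMA 2.9. *For the estimators (2.7) and almost all $y$ we have $\liminf\zeta_n(y)=0$ and, for every $c$,*

$$\sup_{|s|\le c}\big\|\mathscr L(V_n-s\,|\,P^n_{s,y})-M(v_f,\zeta_n(y))\big\|_D\to0.\tag{2.10}$$

*In particular, they keep the bound almost surely.*

PROOF. The first assertion is Lemma 5.1. Next,

$$V_n-s=\big(S_n-s-v_f\Delta_n(d_f)\big)+v_f\max\{\Delta_n(d_f),-\zeta_n\}.$$

Let $(s_n)$ be convergent. Apply Lemma 5.2 and Le Cam's third lemma, using (2.3) and $E(d_fl)=0$. Under $P^n_{s_n,y}$, the pair $(S_n-s_n-v_f\Delta_n(d_f),\Delta_n(d_f))$ has limit distribution $\mathscr N(0,A^*-v_fv_f^T)\otimes\mathscr N(0,1)$. The maps $(x,z)\mapsto x+v_f\max\{z,-\zeta\}$ are Lipschitz uniformly in $\zeta$. This gives (2.10). The last assertion follows from (2.8) by passing to subsequences along which $\zeta_n$ converges in $[0,\infty]$. □

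PROOF OF THEOREM 2.6. Let

$$d=a^T(A^*l^*-A^\circ l^\circ)/\sqrt{\sigma^2-\tau^2}\in\mathscr H^\circ,\qquad v=E(dA^*l^*).$$

By (2.3), $\|d\|=1$, $E(dl)=0$ and $a^Tv=\sqrt{\sigma^2-\tau^2}$. A dense linear subspace of a Hilbert space meets every closed subspace of finite codimension in a dense subset of the latter. Hence there are controls $f_m$ with $d_{f_m}\to d$, and then $v_{f_m}\to v$.

By Lemma 2.9 we can choose $n_1<n_2<\cdots$ inductively so that, for the control $f_m$, each of the following events has $\mathbb P$-probability at least $1-2^{-m}$:

(a) for all $n\ge n_m$ we have $\zeta_n\ge-1/m$, and the supremum in (2.10) with $c=m$ is at most $1/m$;

(b) $\zeta_n\le1/m$ for some $n\in[n_m,n_{m+1})$.

Use the estimator (2.7) with $f=f_m$ when $n_m\le n<n_{m+1}$. For almost all $y$, both (a) and (b) hold for all large $m$. Then, for bounded $(s_n)$, the distributions $\mathscr L(V_n-s_n|P^n_{s_n,y})$ are tight, and their limit points are of the form $M(v,\zeta)$ with $0\le\zeta\le\infty$. By (2.8) the bound is kept. Along the sample sizes provided by (b) the limit is $M(v,0)$. Its image under $x\mapsto a^Tx$ is the asserted distribution. □

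For $N\subseteq\mathbb N$ let $\#_JN$ be the number of $j\le J$ for which $N$ meets $[2^j,2^{j+1})$.

THEOREM 2.11. *Suppose that $\tau<\sigma$ and that $w$ is not constant. There are $\varepsilon>0$ and a permutation-invariant sequence keeping the bound almost surely such that, for almost all $y$, every $c$ and all sufficiently large $J$,*

$$\#_J\Big\{n:\sup_{|s|\le c}R_n(s,w_a,y)<\beta(w_a)-\varepsilon\Big\}\ge\exp\sqrt{\log J}.$$

PROOF. Use (2.7) with a control satisfying $0<a^Tv_f<\sigma$, which exists by the preceding proof. We have $\|\bar f\|>0$, since otherwise $d_f\in\mathscr H^*$ and $E(d_fl^*)=E(d_fl)=0$. The number

$$2\varepsilon=\beta(w_a)-\int w_a\,dM(v_f,2\|\bar f\|)$$

is positive by the strict monotonicity noted after (2.4). By (2.8) and Lemma 2.9, the set in question contains all large $n$ with $\zeta_n\le2\|\bar f\|$.

Put $u=\bar f/\|\bar f\|$ and $r=\lceil\log J\rceil$. For the multiples $j$ of $r$ in $(J/2,J]$ consider the independent events

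$$2^{-j/2}\sum_{2^{j-r}<i\le2^j}u(\eta_i)\le1-\sqrt{2\log J}.$$

For standardized sums of $n$ bounded i.i.d. variables, the normal tail approximation has vanishing relative error at levels $o(n^{1/6})$ [Feller (1971), Section XVI.7]. Thus each event has probability at least a constant times $J^{-1}(\log J)^{-1/2}\exp\sqrt{2\log J}$. For large $J$, the expected number of events which occur exceeds $2\exp\sqrt{\log J}$. By Chernoff's inequality, fewer than $\exp\sqrt{\log J}$ occur with probability at most $\exp(-\frac14\exp\sqrt{\log J})$. This is summable in $J$.

By the law of the iterated logarithm, the omitted terms satisfy

$$2^{-j/2}\sum_{i\le2^{j-r}}u(\eta_i)=O\big(2^{-r/2}\sqrt{\log J}\big)=o(1)\quad\text{a.s.},$$

uniformly in these $j$. Since $\log\log2^j\le\log J$, each event which occurs gives $\zeta_{2^j}\le2\|\bar f\|$ once $J$ is large. □

**3. Efficiency bounds for almost all realizations.** From now on we also assume the following.

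CONDITION 3.1. There is a probability measure $\Pi$ with $\Pi\ll P_\eta$ for every $\eta\in\Lambda$.

This holds in particular if the $P_\eta$ are mutually absolutely continuous, as in Pfanzagl (1993).

For $h\in\mathscr H$ let $T^n_{h,y}$ be the product of the probability measures with densities proportional to

$$\Big(1+\frac{h(\cdot,\eta_i)}{2\sqrt n}\Big)^2q(\cdot,\eta_i),\qquad i=1,\dots,n.$$

This is a local alternative with score $h$ (Lemma 5.2). It need not belong to the model. Put

$$R_n^*(t,W,y)=\int W(V_n-t)\,dT^n_{t^Tl^*,y}.$$

Call $N\subseteq\mathbb N$ *thin* if $\log(1+\#_JN)=O(\sqrt{\log J})$. Finite unions of thin sets are thin.

The section rests on two facts, which are proved in Section 4. The first says that a statistic chosen without knowledge of $y$ responds only to the part $l^\circ$ of the score.

THEOREM 3.2. *Let $F_n:\Omega^n\to[0,1]$ be measurable and let $s\in\mathbb R^p$. Then, for almost all $y$,*

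$$\int F_n\,dP^n_{s,y}-\int F_n\,dT^n_{s^Tl^\circ,y}\to0.$$

The second says how much of Definition 1.2 carries over to the least favorable alternatives.

THEOREM 3.3. *Suppose that $(\kappa_n)$ keeps the bound almost surely.*

(i) *If $0$ lies in the convex hull of $t_1,\dots,t_r\in\mathbb R^p$ and if $W_1,\dots,W_r\in\mathscr W$, then, for almost all $y$,*

$$\limsup_{n\to\infty}\min_{i\le r}\big(R_n^*(t_i,W_i,y)-\beta(W_i)\big)\le0.$$

(ii) *For $t\in\mathbb R^p$, $W\in\mathscr W$ and $\varepsilon>0$, the set $\{n:R_n^*(t,W,y)>\beta(W)+\varepsilon\}$ is thin for almost all $y$.*

Let $(\kappa_n)$ keep the bound almost surely. Let $\mathscr W_0$ be the countable set of losses

$$x\mapsto\min\{1,m(|b^Tx|-c)^+\},\qquad m\in\mathbb N,\quad b\in\mathbb Q^p,\quad0\le c\in\mathbb Q.$$

In the proofs below, $y$ is fixed outside the countably many null sets which arise in Definition 1.2 and Theorem 3.3 from local parameters in $A^*\mathbb Q^p$, losses in $\mathscr W_0$ and rational $\varepsilon$. We also exclude the null set of Lemma 5.2 for the components of $l$, $l^*$ and $l^\circ$.

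The losses in $\mathscr W_0$ show that $(V_n)$ is tight under $P^n_{0,y}$. By a *limit point* we mean a limit in distribution $(V,S,S^\circ)$ of $(V_n,S_n,S_n^\circ)$ under $P^n_{0,y}$ along a subsequence. By Le Cam's third lemma, along this subsequence

$$R_n^*(A^*a,W,y)\to E\,W(V-A^*a)\exp\big(a^TS-\tfrac12a^TA^*a\big).$$

Call $a\in\mathbb Q^p$ *safe* for the limit point if the right side is at most $\beta(W)$ for all $W\in\mathscr W_0$.

LEMMA 3.4. *If $\lambda a$ is safe for every $\lambda\in\mathbb N$, then $a^TV\ge a^TS$ with probability one.*

PROOF. Let $a\ne0$. For $c\ge0$, the indicator of $\{|a^Tx|>c\}$ is an increasing limit of elements of $\mathscr W_0$. Hence

$$E\,1_{\{|a^TV-\lambda\sigma^2|>c\}}\,e^{\lambda a^TS-\lambda^2\sigma^2/2}\le\operatorname{Prob}\{|\sigma Z_0|>c\}\le2e^{-c^2/(2\sigma^2)}.$$

Let $x<x'$, and take $c=\lambda\sigma^2-x$ with $\lambda$ large. It follows that

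$$\operatorname{Prob}\{a^TV<x,\ a^TS>x'\}\,e^{\lambda x'}\le2e^{\lambda x}.$$

Letting $\lambda\to\infty$ shows that this probability is zero. □

We can now give the almost sure substitute for the efficient expansion $V_n-S_n\to0$.

THEOREM 3.5. *Suppose that $(\kappa_n)$ keeps the bound almost surely. For almost every $y$ there are unit vectors $u_n=u_n(y)$ such that*

$$\operatorname{dist}\big(V_n-S_n,\ [0,\infty)u_n\big)\to0\qquad(P^n_{0,y}).$$

PROOF. Consider a limit point. By Theorem 3.3(i), the convex hull of the unsafe vectors does not contain $0$. So there is a unit vector $u$ with $a^Tu\le0$ for all unsafe $a$. By Lemma 3.4, with probability one, $a^T(V-S)\ge0$ for all rational $a$ with $a^Tu>0$. This means that $V-S\in[0,\infty)u$.

Every subsequence has a limit point. Therefore

$$\min_{|u|=1}\int\min\big\{1,\operatorname{dist}(V_n-S_n,[0,\infty)u)\big\}\,dP^n_{0,y}\to0.\qquad\square$$

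The next theorem is the main result. By Theorem 2.6 its bound is attained if $\tau<\sigma$. If $\tau=\sigma$, it is attained by $V_n=S_n$.

THEOREM 3.6. *Suppose that $(\kappa_n)$ keeps the bound almost surely. Then, for every $a\ne0$ and every $w$,*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|s|\le c}R_n(s,w_a,y)\ge\alpha(w,a)\quad\text{for almost all }y.$$

PROOF. We may assume $0\le w\le1$. Put $s_\lambda=\lambda A^\circ a/\tau^2$, so that $a^Ts_\lambda=\lambda$. Exclude the null sets of Theorem 3.2 for $s=s_\lambda$ and $F_n=w(a^TV_n-\lambda)$, $\lambda\in\mathbb Q$.

Consider a limit point, and put $H=a^TS^\circ$ and $D=a^T(S-S^\circ)$. By (2.3), these are independent centered normal variables with variances $\tau^2$ and $\sigma^2-\tau^2$. By Theorem 3.2 and the third lemma, along the subsequence and for rational $\lambda$,

$$R_n(s_\lambda,w_a,y)\to r(\lambda):=E\,w(a^TV-\lambda)\,e^{(\lambda H-\lambda^2/2)/\tau^2}.$$

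The function $r$ is continuous on $\mathbb R$. By the proof of Theorem 3.5, either $a^TV\ge H+D$ with probability one or $a^TV\le H+D$ with probability one. By symmetry we may assume the former.

Regard the exponential factor as a likelihood, and give $\lambda$ the prior $\mathscr N(0,m)$. Put $\rho=m/(m+\tau^2)$. The posterior of $\lambda$ given $(V,H,D)$ is $\mathscr N(\rho H,\rho\tau^2)$. Marginally, $H$ is $\mathscr N(0,m+\tau^2)$ and independent of $D$, whose distribution is unchanged. Thus

$$a^TV-\rho H\ge D+(1-\rho)H,$$

and the right side is $\mathscr N(0,\sigma^2-\rho\tau^2)$. The modulus of the left side is at least the positive part of the right side. Since $Ew(\sqrt\rho\,\tau Z_0+x)$ is nondecreasing in $|x|$, we obtain

$$\int r\,d\mathscr N(0,m)\ge\alpha_m:=Ew\big(\sqrt\rho\,\tau Z_0+\sqrt{\sigma^2-\rho\tau^2}\,Z_1^+\big).$$

Consequently, the supremum of $r(\lambda)$ over rational $|\lambda|\le c$ is at least $\alpha_m-\operatorname{Prob}\{\sqrt m|Z_0|>c\}$. This number does not depend on the limit point. It is therefore a lower bound for $\liminf_n\sup_{|\lambda|\le c}R_n(s_\lambda,w_a,y)$. Let $c\to\infty$ and then $m\to\infty$, so that $\alpha_m\to\alpha(w,a)$. □

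THEOREM 3.7. *Suppose that $(\kappa_n)$ keeps the bound almost surely. For almost every $y$, all the sets*

$$\Big\{n:\sup_{|s|\le c}|R_n(s,W,y)-\beta(W)|>\varepsilon\Big\},\qquad c,\varepsilon>0,\quad W\in\mathscr W,$$

*are thin.*

PROOF. Enumerate $\mathbb Q^p\times\mathscr W_0$ as $(a_i,W_i)$, $i\ge1$. Let $N_m$ consist of all $n\le m$ and all $n$ such that $R_n^*(A^*a_i,W_i,y)>\beta(W_i)+1/m$ for some $i\le m$. By Theorem 3.3(ii), $N_m$ is thin. We show that the given set is contained in some $N_m$.

Otherwise it contains numbers $n_m\notin N_m$, $m\ge1$. For a limit point along $(n_m)$ every rational vector is safe, so $V=S$ by Lemma 3.4. Thus $V_n-S_n\to0$ in probability along a subsequence of $(n_m)$. By Lemma 5.2, (2.3) and the third lemma, $R_n(s_n,W,y)\to\beta(W)$ along this subsequence for every bounded $(s_n)$. This is a contradiction. □

Finally we obtain Assertion 1.4.

COROLLARY 3.8. *The following are equivalent.*

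(i) *The model is adaptive.*

(ii) *Every sequence which keeps the bound almost surely satisfies $R_n(s,W,y)\to\beta(W)$ for almost all $y$, for all $s$ and $W$.*

(iii) *Assertion (ii) holds for permutation-invariant sequences.*

PROOF. Under (i) we have $l^\circ=l^*$. Theorem 3.2 then shows that, for almost all $y$, every rational vector is safe for every limit point. Hence $V_n-S_n\to0$ in $P^n_{0,y}$-probability, and (ii) follows as in the preceding proof. Clearly (ii) implies (iii). If (i) fails, then $\tau<\sigma$ for some $a$, and Theorem 2.6 contradicts (iii). □

**4. Perturbation of rare sets of nuisance parameters.** This section proves Theorems 3.2 and 3.3. Let $\pi=d\Pi/d\mu$ and

$$\Lambda_m=\big\{\eta:\Pi\{q(\cdot,\eta)\ge\pi/m\}\ge2/3\big\}.$$

By Condition 3.1, $\Lambda_m\uparrow\Lambda$. Let $\mathscr E$ be the linear space of bounded measurable functions $e$ on $\Omega\times\Lambda$ which satisfy $E(e|X)=0$ and vanish outside some $\Omega\times\Lambda_m$. For $e\in\mathscr E$ we always write

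$$k(\eta)=\int e(\cdot,\eta)\,dP_\eta,\qquad g=e-k\in\mathscr H.$$

Note that $\int k\,d\Gamma=0$. If $k=0$ $\Gamma$-a.e., we take a version of $e$ with $k\equiv0$. Bounded $h\in\mathscr H$ are likewise taken with $\int h(\cdot,\eta)\,dP_\eta=0$ for every $\eta$.

Let $\Gamma_+$ be the probability measure proportional to $k^+\Gamma$, or $\Gamma$ if $k\equiv0$. Given a set $I$ of indices and a small $\epsilon\ge0$, we *resample* a sequence $y$ as follows. Independently for $i\in I$, the entry $\eta_i$ is replaced with probability $\epsilon k^-(\eta_i)$ by a draw from $\Gamma_+$. Call the result $y'$. If the entries of $y$ are i.i.d. according to $\Gamma$, then those of $y'$ are independent, with distribution $(1+\epsilon k)\Gamma$ for $i\in I$.

For measurable $F:\Omega^n\to[0,1]$ and bounded $h\in\mathscr H$ put

$$\Psi_h(y)=\int F\,d\bigotimes_{i=1}^n\big(1+\epsilon1_I(i)h(\cdot,\eta_i)\big)P_{\eta_i}.\tag{4.1}$$

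The next lemma says that resampling cancels the score $g$, even conditionally on a rare event.

LEMMA 4.2. *Let $h\in\mathscr H$ be bounded and let $e\in\mathscr E$. There are numbers $\gamma_n\to0$ such that, for all large $n$,*

$$\big|E\big(\Psi_{h+g}(y')-\Psi_h(y)\,\big|\,y\in D\big)\big|\le\gamma_n$$

*for all $F$, all $I\subseteq\{1,\dots,n\}$, all $\epsilon\le2/\sqrt n$ and all $D\in\mathscr C^n$ with $\Gamma^n(D)\ge n^{-3}$. Here $y$ has distribution $\Gamma^n$.*

PROOF. Let $n$ be so large that $\epsilon\|h\|_\infty\le1/2$. For complex $z$ define the kernel $K_z=K_0+zG$ from $\Lambda$ to $\Omega$ by

$$K_z(\eta,\cdot)=\big(1+\epsilon h(\cdot,\eta)+zg(\cdot,\eta)-zk^-(\eta)\big)P_\eta+zk^-(\eta)\int P_{\eta'}\,\Gamma_+(d\eta').\tag{4.3}$$

We first show that $K_z$ is a contraction from the complex space $L^2(\Gamma K_0)$ to $L^2(\Gamma)$ for $|z|\le z_0$, where $z_0>0$ depends only on $e$.

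Let $e$ vanish outside $\Omega\times B$, where $B=\Lambda_m$ and $\Gamma(B)>0$. For square integrable $\psi=\psi(X)$ we have

$$G1=0,\qquad\int G\psi\,d\Gamma=E\big((g-k^-+k^+)\psi\big)=E(e\psi)=0.$$

Moreover, $G\psi$ vanishes outside $B$, and $\|G\psi\|\le C\|1_B(Y)\psi\|$. For $\varphi\in L^2(\Gamma)$, take the constant $c$ of Lemma 5.3. Then

$$\Big|\int\overline\varphi\,G\psi\,d\Gamma\Big|=\Big|\int\overline{(\varphi-c)}\,G(\psi-c)\,d\Gamma\Big|\le C_1\|\varphi(Y)-\psi(X)\|^2,\tag{4.4}$$

where $C_1>0$ depends only on $e$, and the bar now denotes complex conjugation. If $\varphi$ and $\psi$ are unit vectors of $L^2(\Gamma)$ and $L^2(\Gamma K_0)$, then

$$\operatorname{Re}\int\overline\varphi\,K_0\psi\,d\Gamma=1-\tfrac12E\big((1+\epsilon h)|\varphi-\psi|^2\big)\le1-\tfrac14\|\varphi-\psi\|^2.$$

Together with (4.4), this gives $\operatorname{Re}\int\overline\varphi K_z\psi\,d\Gamma\le1$ for $|z|\le z_0=1/(4C_1)$. This is the contraction property. Decrease $z_0$ so that also $z_0(\|g\|_\infty+\|k\|_\infty)\le1/2$. Then $K_z$ is a Markov kernel for $0\le z\le z_0$.

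Now let $\Phi(z)$ be the conditional expectation, given $y\in D$, of the integral of $F$ with respect to the product of $K_z(\eta_i,\cdot)$, $i\in I$, and $P_{\eta_i}$, $i\notin I$. This is a polynomial in $z$, and $0\le\Phi\le1$ on $[0,z_0]$. A tensor product of Hilbert space contractions is a contraction. By the Cauchy–Schwarz inequality,

$$|\Phi(z)|\le\Gamma^n(D)^{-1/2}\le n^{3/2},\qquad|z|\le z_0.$$

By Cauchy's estimates, the Taylor polynomial of $\Phi$ of degree $d=\lceil3\log_2n\rceil$ differs from $\Phi$ on $[0,z_0/2]$ by at most $n^{3/2}2^{-d}\le1/n$. It is therefore bounded by $2$ there. Markov's inequality states that a polynomial of degree $d$ which is bounded by $b$ on an interval of length $L$ has derivative bounded by $2d^2b/L$ on that interval. Hence, for large $n$,

$$|\Phi(\epsilon)-\Phi(0)|\le2/n+8d^2\epsilon/z_0=O(n^{-1/2}\log^2n).$$

It remains to identify the two values. We have $\Phi(0)=E(\Psi_h(y)|y\in D)$. The number $E(\Psi_{h+g}(y')|y\in D)$ is obtained from $\Phi(\epsilon)$ by replacing $K_\epsilon(\eta,\cdot)$ with

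$$(1-\epsilon k^-(\eta))P'_\eta+\epsilon k^-(\eta)\int P'_{\eta'}\,\Gamma_+(d\eta'),\qquad P'_\eta=\big(1+\epsilon(h+g)(\cdot,\eta)\big)P_\eta.$$

Compare this with (4.3). The first summands have density ratio $1+O(\epsilon^2)$. The second summands have mass $O(\epsilon)$ and density ratio $1+O(\epsilon)$. The squared Hellinger distance is subadditive over such sums, so it is $O(\epsilon^3)$ uniformly in $\eta$. The product measures thus differ in variation by $O(\sqrt{n\epsilon^3})=O(n^{-1/4})$. □

To treat all sample sizes together, we use the same perturbation for a whole block of them. Fix $0<\delta<1/2$, and put

$$m_j=\lfloor(1+\delta)^j\rfloor,\qquad I_j=\{i:\delta m_j<i\le m_j\}.$$

For $m_j\le n<m_{j+1}$ let $U^n_{h,y}$ be the product measure in (4.1) with $I=I_j$ and $\epsilon=m_j^{-1/2}$. Finitely many small $j$ are ignored. Let $\|\cdot\|_v$ be the variational distance, that is, the supremum over events. Lemma 5.2 shows that, for bounded $h\in\mathscr H$, arbitrary $h'\in\mathscr H$ and almost all $y$,

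$$\limsup_{n\to\infty}\|U^n_{h,y}-T^n_{h',y}\|_v\le\|h-h'\|+\sqrt\delta\,\|h\|_\infty.\tag{4.5}$$

PROOF OF THEOREM 3.2. By Lemma 5.2(ii) we may replace $P^n_{s,y}$ by $T^n_{s^Tl,y}$. Approximate $s^Tl^\circ$ by a bounded $h\in\mathscr H$. By Lemma 5.4(ii), approximate $s^T(l-l^\circ)\in\mathscr G$ by $g\in\mathscr E\cap\mathscr G$. Then choose $\delta$ small. By (4.5) it suffices to show that

$$\int F_n\,dU^n_{h+g,y}-\int F_n\,dU^n_{h,y}\to0\quad\text{for almost all }y.$$

Apply Lemma 4.2 with $e=g$. Here $k=0$ and $y'=y$. For large $n$, the set where the difference exceeds $\gamma_n$ must have probability less than $n^{-3}$. The same holds for the set where it is below $-\gamma_n$. The Borel–Cantelli lemma completes the proof. □

For $e\in\mathscr E$ put $\xi_j(y)=m_j^{-1/2}\sum_{i\in I_j}k(\eta_i)$.

LEMMA 4.6. *Let $h\in\mathscr H$ be bounded, let $e\in\mathscr E$ and let $F_n:\Omega^n\to[0,1]$ be measurable. Suppose that*

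$$\limsup_{n\to\infty}\int F_n\,dU^n_{h+g,y}\le c\quad\text{for almost all }y.$$

*Given $c'>c$ and numbers $x_j\ge0$, let $C_j$ be the set of all $y$ such that $\xi_j(y)\le x_j$ and $\int F_n\,dU^n_{h,y}>c'$ for some $n\in[m_j,m_{j+1})$. Then $\sum_je^{-x_j}1_{C_j}<\infty$ a.s.*

PROOF. Put $\gamma=(c'-c)/4$ and $x=2\|k\|_\infty^2/\gamma$. Let $B_j$ be the event that $\int F_n\,dU^n_{h+g,y}>c+\gamma$ for some $n\in[m_j,m_{j+1})$. By hypothesis, $\sum1_{B_j}<\infty$ a.s. Let $\mathscr F_j$ be generated by the $\eta_i$ with $i\le\delta m_j$. We claim that, for large $j$,

$$\mathbb P(C_j|\mathscr F_j)\le\gamma^{-1}e^{x_j+x}\,\mathbb P(B_j|\mathscr F_j)+\sum_{m_j\le n<m_{j+1}}n^{-2}.\tag{4.7}$$

Fix the entries with $i\le\delta m_j$. Until the claim is proved, probabilities refer to the remaining entries and to resampling with $I=I_j$, $\epsilon=m_j^{-1/2}$. Partition $C_j$ into sets $D_n$ according to the first $n$ in the block at which the integral exceeds $c'$. Then $D_n$ depends only on the entries up to $n$. The sets with probability less than $n^{-2}$ account for the last term of (4.7).

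For each of the other sets, integrate out the observations with $i\le\delta m_j$. Apply Lemma 4.2 to the remaining coordinates, of which there are at least $n/2$. For large $j$, uniformly in the fixed entries,

$$E\Big(\int F_n\,dU^n_{h+g,y'}\,\Big|\,y\in D_n\Big)\ge c+3\gamma.$$

The integral is at most $1$, and it is at most $c+\gamma$ if $y'\notin B_j$. Hence $\operatorname{Prob}(y'\in B_j|y\in D_n)\ge2\gamma$.

Given $y$, the expected number of replaced entries is at most $\sqrt{m_j}\|k\|_\infty$. Each replacement changes $\xi_j$ by at most $2\|k\|_\infty/\sqrt{m_j}$. Thus $\operatorname{Prob}(\xi_j(y')>x_j+x\,|\,y\in D_n)\le\gamma$. Summing over these disjoint sets $D_n$ gives

$$\gamma\sum\operatorname{Prob}(D_n)\le\operatorname{Prob}\{y'\in B_j,\ \xi_j(y')\le x_j+x\}.$$

The distribution of $y'$ has density $\prod_{i\in I_j}(1+\epsilon k(\eta_i))\le e^{\xi_j}$ with respect to that of $y$. So the right side is at most $e^{x_j+x}\operatorname{Prob}\{y\in B_j\}$. This proves (4.7).

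We now use Lévy's extension of the Borel–Cantelli lemma [Doob (1953), Section VII.4]. It states that a series of adapted $[0,1]$-valued variables converges, up to a null set, exactly where the series of their conditional expectations given the past converges. There is an $r$ such that $B_j,C_j\in\mathscr F_{j+r}$ for all $j$. The lemma therefore applies along each residue class modulo $r$. It first gives $\sum\mathbb P(B_j|\mathscr F_j)<\infty$ a.s. By (4.7), $\sum e^{-x_j}\mathbb P(C_j|\mathscr F_j)<\infty$ a.s., and a second application proves the assertion. □

PROOF OF THEOREM 3.3. We treat both parts together, taking $r=1$, $t_1=t$ and $W_1=W$ for (ii). We may assume $0\le W_i\le1$. Let $\gamma>0$.

As noted in Section 2, there is $b\in L^2(\Gamma)^p$ for which $E(l-l^*-b|X)$ has arbitrarily small norm. By Lemma 5.4(i), we can thus choose $b$ and $e\in\mathscr E^p$ with $e$ arbitrarily close to $l-l^*-b$. Projecting onto $\mathscr H$ shows that the corresponding vector $g$ is at least as close to $l-l^*$. Choose a bounded $h\in\mathscr H^p$ close to $l^*$, and then choose $\delta$ small. By (4.5) and Lemma 5.2(ii), we can arrange that, for almost all $y$, all $i$ and all large $n$,

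$$\|U^n_{t_i^Th,y}-T^n_{t_i^Tl^*,y}\|_v\le\gamma,\qquad\|U^n_{t_i^T(h+g),y}-P^n_{t_i,y}\|_v\le\gamma.$$

Lemma 4.6 now applies to $t_i^Th$, $t_i^Te$ and $F_n=W_i(V_n-t_i)$, with $c=\beta(W_i)+\gamma$ and $c'=\beta(W_i)+2\gamma$. The sum appearing in that lemma is $t_i^T\xi_j$, where the vector $\xi_j$ is formed from $e$ and does not depend on $i$.

For (i) take $x_j=0$. Almost surely, for all large $j$, every $i$ with $t_i^T\xi_j\le0$ satisfies

$$R_n^*(t_i,W_i,y)\le\beta(W_i)+3\gamma,\qquad m_j\le n<m_{j+1}.$$

There is always such an $i$, because $0$ lies in the convex hull of the $t_i$. Let $\gamma\to0$ along a sequence.

For (ii) take $\gamma=\varepsilon/3$ and $x_j=2\|t^Tk\|_\infty\sqrt{\log j}$. Hoeffding's inequality gives $\mathbb P\{t^T\xi_j>x_j\}\le j^{-2}$. So, almost surely, $y\in C_j$ for every large $j$ for which $[m_j,m_{j+1})$ meets the set in (ii). Moreover,

$$\sum_{j\le J}1_{C_j}\le e^{x_J}\sum_je^{-x_j}1_{C_j}=O(e^{x_J})\quad\text{a.s.}$$

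For large $j$ each block $[m_j,m_{j+1})$ meets at most two dyadic blocks, and the first $O(J)$ blocks cover $[1,2^{J+1})$. Hence the set is thin. □

**5. Auxiliary lemmas.**

LEMMA 5.1. *Let $u_1,u_2,\dots$ be i.i.d., bounded or normal, with mean $0$ and variance $1$. Then*

$$\liminf_{n\to\infty}\Big(\sqrt{2\log\log n}+n^{-1/2}\sum_{i\le n}u_i\Big)=0\quad\text{a.s.}$$

PROOF. We use the integral test of Feller (1943, 1946). For positive nondecreasing $(\phi_n)$, the probability that $\sum_{i\le n}u_i<-\sqrt n\,\phi_n$ infinitely often is $0$ or $1$ according as $\sum n^{-1}\phi_ne^{-\phi_n^2/2}$ converges or diverges. Take $\phi_n=\sqrt{2\log\log n}+\varepsilon$. After the substitution $x=\log\log n$, the series is comparable to $\int^\infty\sqrt x\,e^{-\varepsilon\sqrt{2x}}\,dx$. This converges for $\varepsilon>0$ and diverges for $\varepsilon=0$. □

LEMMA 5.2. *Assume Condition 2.1, and let $\mathscr H_1\subseteq\mathscr H$ be a finite-dimensional subspace. The following hold for almost all $y$.*

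(i) *Under $P^n_{0,y}$, the variables $\Delta_n(h)$, $h\in\mathscr H_1$, are jointly asymptotically centered normal with covariances $E(hh')$, and*

$$\log\frac{dT^n_{h,y}}{dP^n_{0,y}}-\Delta_n(h)\to-\tfrac12\|h\|^2\quad\text{in probability}.$$

(ii) *$\|P^n_{s_n,y}-T^n_{s^Tl,y}\|_v\to0$ whenever $s_n\to s$.*

*Moreover, (4.5) is valid.*

PROOF. Let $\mathbf h$ be the vector formed by a basis of $\mathscr H_1$. Apply the strong law to the functions $\eta\mapsto\int\mathbf h\mathbf h^TdP_\eta$ and $\eta\mapsto\int|\mathbf h|^21_{\{|\mathbf h|>m\}}dP_\eta$, $m\in\mathbb N$. This gives convergence of the covariances and the Lindeberg condition, hence asymptotic normality.

It also follows that $\max_i|h(\omega_i,\eta_i)|/\sqrt n\to0$ and $n^{-1}\sum_ih(\omega_i,\eta_i)^2\to\|h\|^2$ in probability. The normalizing constants of $T^n_{h,y}$ are $1+x_{ni}$, where $x_{ni}=\int h(\cdot,\eta_i)^2dP_{\eta_i}/(4n)$. They satisfy $\max_ix_{ni}\to0$ and $\sum_ix_{ni}\to\|h\|^2/4$. Expanding the logarithm proves (i).

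The variational distance between two product measures is at most the distance in $L^2(\mu)^n$ between the vectors of root densities of their factors. For $T^n_{h,y}$ this vector is within $(\sum_ix_{ni}^2)^{1/2}=o(1)$ of the vector with entries

$$\Big(1+\frac{h(\cdot,\eta_i)}{2\sqrt n}\Big)\sqrt{q(\cdot,\eta_i)}.$$

By Condition 2.1, the functions

$$r_m(\eta)=\sup_{0<|t|\le1/m}|t|^{-2}\int\big(\sqrt{q_{\theta+t}}-\sqrt q-\tfrac12t^Tl\sqrt q\big)^2(\omega,\eta)\,\mu(d\omega)$$

decrease to zero and, for large $m$, have an integrable majorant. The strong law for the $r_m$ now gives (ii).

Finally, the root densities of the factors of $U^n_{h,y}$ are $(1+1_{I_j}(i)h/(2\sqrt{m_j}))\sqrt q$, evaluated at $\eta_i$, up to errors of norm $O(1/n)$. Also,

$$\sum_{i\le n}\big(n^{-1/2}-1_{I_j}(i)m_j^{-1/2}\big)^2\le2\delta+\delta^2+o(1).$$

The triangle inequality and the strong law for $\eta\mapsto\int(h-h')^2dP_\eta$ yield (4.5). □

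LEMMA 5.3. *Let $B=\Lambda_m$ have positive measure. For complex square integrable $\varphi(Y)$ and $\psi(X)$ there is a constant $c$ such that*

$$E\,1_B(Y)\big(|\varphi-c|^2+|\psi-c|^2\big)\le38m\,\|\varphi-\psi\|^2.$$

PROOF. For $\eta,\eta'\in B$, both densities are at least $\pi/m$ on a set of $\Pi$-measure at least $1/3$. So their minimum has integral at least $1/(3m)$, and

$$|\varphi(\eta)-\varphi(\eta')|^2\le6m\Big(\int|\psi-\varphi(\eta)|^2dP_\eta+\int|\psi-\varphi(\eta')|^2dP_{\eta'}\Big).$$

Let $c$ be the mean of $\varphi$ on $B$. Averaging over $\eta'\in B$ and integrating over $\eta\in B$ gives $E1_B|\varphi-c|^2\le12m\|\varphi-\psi\|^2$. Now use $|\psi-c|^2\le2|\psi-\varphi|^2+2|\varphi-c|^2$. □

LEMMA 5.4. (i) *$\mathscr E$ is dense in $\{e\in L^2:E(e|X)=0\}$.*

(ii) *$\mathscr E\cap\mathscr G$ is dense in $\mathscr G$.*

PROOF. (i) By truncation and conditional centering it suffices to approximate a bounded $e$. Put $\chi_m=1_{\Lambda_m}(Y)$. The functions

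$$\chi_m\big(e\,E(\chi_m|X)-E(e\chi_m|X)\big)$$

belong to $\mathscr E$ and converge boundedly to $e$ almost everywhere.

(ii) Let $u\in\mathscr G$ be orthogonal to $\mathscr E\cap\mathscr G$. We show that $u=0$. Let $\nu$ be the measure whose density with respect to $(\mu\otimes\Gamma)^2$ is

$$\min\{q(\omega,\eta)q(\omega',\eta'),\ q(\omega',\eta)q(\omega,\eta')\}.$$

It is invariant under the interchange of $\omega,\omega'$ and under that of $\eta,\eta'$. Put

$$\tilde u=u(\omega,\eta)-u(\omega',\eta)-u(\omega,\eta')+u(\omega',\eta'),\qquad\phi=1_{\Lambda_m}(\eta)1_{\Lambda_m}(\eta')\operatorname{sgn}\tilde u.$$

The $(\omega,\eta)$-marginal of $\phi\nu$ has a density $e$ with respect to the distribution of $(X,Y)$, and $|e|\le1$. Since $\phi$ changes sign under either interchange, the $\omega$-marginal and the $\eta$-marginal of $\phi\nu$ vanish. Thus $e\in\mathscr E\cap\mathscr G$, and

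$$0=E(ue)=\tfrac14\int\tilde u\,\phi\,d\nu.$$

Letting $m\to\infty$ gives $\tilde u=0$ $\nu$-a.e.

By Condition 3.1 and Fubini's theorem we can fix $\omega'$ with two properties. First, $q(\omega',\cdot)>0$ $\Gamma$-a.e. Second, $\tilde u=0$ for almost all $(\omega,\eta,\eta')$ with $q(\omega,\eta)q(\omega,\eta')>0$. Put $b(\eta)=-u(\omega',\eta)$. Then two conditionally independent copies of $u(X,Y)+b(Y)$, given $X$, coincide. Hence $u=f(X)-b(Y)$ for a measurable $f$.

Let $f_c$ and $b_c$ be obtained by clipping $f$ and $b$ to $[-c,c]$. The functions $f_c(X)-b_c(Y)$ are orthogonal to $\mathscr G$, are dominated by $|u|$ and converge to $u$ as $c\to\infty$. So $u$ is orthogonal to itself. □
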